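# Poisson Deconvolution of Discrete Signals from Unaligned Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar assembly of $k$ equally bright point sources can be recovered from one blurred image with $t$ photons at the minimax rate $t^{-1/2k}$. We ask what can be learned from $n$ such images when each shows the assembly in an unknown position and orientation. For fixed $t$ and all sufficiently large $k$, the minimax Wasserstein rate is $n^{-1/(k^2-1)}$, $n^{-1/(k^2-4)}$ or $n^{-1/(k^2-16)}$, according to the residue of $k$ modulo 4. We also determine, up to constants, how many images are needed to resolve an assembly of a given size. This holds uniformly in $t$ when $k$ is large, and for fixed $t$ when $k\ge7$. Finally, we derive local minimax rates, which show that rotational symmetry slows estimation even when all sources are well separated.

## 1 Introduction

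Fluorescent molecules bleach, so a specimen yields only a limited number of photons. A common remedy in microscopy is *particle averaging*, in which many copies of one structure are imaged and the images are combined (Heydarian et al., 2018). The copies lie on the slide in unknown poses.

Hundrieser, Manole, Litskevich and Munk (2025), hereafter HMLM, analyze a single image. They model the specimen as a uniform distribution on $k$ points and prove that the minimax rate at exposure $t$ is $t^{-1/2k}$. Near a signal whose largest cluster has $r$ points, it improves to $t^{-1/2r}$. Their experimental image contains dozens of copies of the same DNA origami, which are reconstructed separately. This suggests asking how much is gained by pooling the copies.

With known poses, $n$ images amount to one image with exposure $nt$. We show that unknown poses change the exponent from $2k$ to about $k^2$, and that images and photons cease to be interchangeable.

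### 1.1 Problem Setting

Identify the plane with $\mathbb C$, and let $\mathbb T$ be the unit circle. Let $\mathcal U_k^\Delta$ be the set of measures $\mu=\frac1k\sum_{i=1}^k\delta_{z_i}$ with $\sum_i z_i=0$ and $|z_i|\le\Delta$. Atoms may coincide and are counted with multiplicity. We observe independent Poisson point processes
$$X_i\sim \mathrm{PPP}\big(t\,K*(\omega_i\mu+b_i)\big),\qquad i=1,\dots,n.$$
Here $t\ge1$, $K$ is the standard Gaussian density, and $\omega\mu+b$ is the image of $\mu$ under $z\mapsto\omega z+b$. The rotations $\omega_i\in\mathbb T$ and shifts $|b_i|\le1$ are unknown. Each image follows the model of HMLM in the limit of fine bins.

The loss and the minimax risk over a class $\mathcal A$ are
$$\mathsf d(\mu,\nu)=\min_{\omega\in\mathbb T}W_1(\omega\mu,\nu),\qquad \mathcal R_{n,t}(\mathcal A)=\inf_{\hat\mu}\sup_{\mu\in\mathcal A}\sup_{(\omega_i,b_i)}\mathbb E\,\mathsf d(\hat\mu,\mu).$$
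All our lower bounds remain valid for binned data, with uniformly random rotations and no shifts.

### 1.2 Theory: Main Results

For $k\ge7$ let $L_k=\max\{\operatorname{lcm}(p,q):p,q\ge2,\ p+q\le k\}$. The maximum is attained by the most balanced coprime pair with sum $k$, so
$$4L_k=\begin{cases}k^2-1,&k\text{ odd},\\ k^2-4,&k\equiv0\pmod 4,\\ k^2-16,&k\equiv2\pmod4.\end{cases}$$
Throughout, $k_0$ denotes an absolute constant. The value given by our proofs is very large.

**Theorem 1 (Global minimax risk).** *Fix $t\ge1$. For every $k\ge k_0$,*
$$\mathcal R_{n,t}(\mathcal U_k^1)\asymp n^{-1/(4L_k)}.$$
*For every $k\ge7$, we have $n^{-1/(4L_k)}\lesssim\mathcal R_{n,t}(\mathcal U_k^1)\lesssim n^{-1/(4k^2)}$. The constants depend only on $k$ and $t$.*

The least favorable signals consist of two concentric regular polygons of coprime orders. The difficult parameter is the angle between them.

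Our second result describes the role of the exposure. Let $n^*(\Delta,t,\eta)$ be the least $n\ge1$ with $\mathcal R_{n,t}(\mathcal U_k^\Delta)\le\eta\Delta$. This is the number of images needed to resolve an assembly of radius $\Delta$ to relative precision $\eta$. Let $k^\circ$ be the largest odd integer not exceeding $k$, and set
$$\Lambda_d=1+\frac1{t\Delta^{2d}},\qquad \mathcal N_k(\Delta,t)=\max\Big\{\Lambda_k,\ \Lambda_{k^\circ}^2,\ \max_{p,q\ge2,\ p+q\le k}\big(\Lambda_p^{\,q}\Lambda_q^{\,p}\big)^{1/\gcd(p,q)}\Big\}.$$

**Theorem 2 (Images versus photons).** *For each $k\ge7$ there is $\eta_k>0$ such that the following hold for $0<\eta\le\eta_k$, $0<\Delta\le1/2$ and $t\ge1$.*

1. *$n^*\gtrsim\mathcal N_k(\Delta,t)$, with a constant depending only on $k$.*
2. *If $k\ge k_0$, then $n^*\asymp\mathcal N_k(\Delta,t)$, with constants depending only on $k,\eta$.*
3. *For every $k\ge7$, $n^*\asymp\Delta^{-4L_k}$, with constants depending on $k,\eta,t$.*

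With known poses, the order of $n^*$ is $\Lambda_k$. For eight sources at fixed exposure, unknown poses therefore raise the requirement from $\Delta^{-16}$ to $\Delta^{-60}$.

For large $k$, write $t=\Delta^{-2sk}$ with $0\le s\le1$. Then
$$n^*\asymp\Delta^{-2k^2(\varphi(s)+o_k(1))},\qquad \varphi(s)=\max\Big\{\frac12-s,\ \frac{(1-s)^2}4\Big\}.$$
There is a transition at $s=\sqrt2-1$. Below it, neither least favorable polygon can be oriented from one image, and the resolution is governed by $nt^k$ instead of the photon total $nt$. Above it, the smaller polygon can be oriented, but only up to its own symmetry.

**Theorem 3 (Local minimax risk).** *Fix $k\ge3$ and $t\ge1$. Let $\mu_0\in\mathcal U_k^1\setminus\{\delta_0\}$ be supported in the open unit disc. Let $g$ be the number of rotations fixing $\mu_0$, and $r$ the largest multiplicity of an atom. If $g\ge2$, assume that some atom of multiplicity $r$ is nonzero. Then, for every sufficiently small fixed $\epsilon>0$,*
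$$\mathcal R_{n,t}\big(\{\mu\in\mathcal U_k^1:\mathsf d(\mu,\mu_0)\le\epsilon\}\big)\asymp n^{-1/(2gr)}.$$

Asymmetric signals thus retain the local exponent of HMLM. Near a regular octagon, by contrast, the rate is $n^{-1/16}$, whereas known poses would give $n^{-1/2}$. A single estimator attains the upper bounds of Theorems 1 and 3 without knowing $\mu_0$, $g$ or $r$.

### 1.3 Connections to Orbit Recovery and Invariant Theory

In Gaussian orbit recovery, sample complexity at high noise is governed by the degrees of separating invariants (Bandeira et al., 2023). Bandeira, Niles-Weed and Rigollet (2020) showed that signals with two coprime frequencies are least favorable for multi-reference alignment. Their rates are parametric in $n$, under the assumption that nonzero Fourier coefficients are bounded below. For finite groups, Brunel (2019) obtained the *pointwise* rate $n^{-1/4}$ at symmetric signals. Theorem 3 shows that the *locally uniform* rate in our model depends on the order of the symmetry.

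The closest algebraic work is that of Hordan, Derksen, Petrache and Dym (2026). They use two concentric regular polygons to show that separating unlabeled point clouds requires invariants of quadratic degree. Our main lower bound uses the same configuration.

A bound on the separating degree does not yield Theorem 1 or the dependence on $t$ in Theorem 2. The former requires the optimal Hölder exponent of the inverse map, uniformly over colliding and nearly symmetric signals. The latter requires separating invariants whose individual factors have suitably low degree. These are the main technical contributions below.

### 1.4 Outline

Section 2 develops the estimator, and Section 3 the lower bounds. Section 4 lists open questions. All proofs are in the appendices.

### 1.5 Notation

Let $C_g\subset\mathbb T$ be the group of $g$-th roots of unity. Write $m_{a,b}(\mu)=\int z^a\bar z^b\,d\mu$ and $m_a=m_{a,0}$. A *monomial* is a product $M=\prod_i m_{a_i,b_i}$ with $d_i=a_i+b_i\ge1$. Its *degree* is $\sum_i d_i$ and its *charge* is $c=\sum_i(a_i-b_i)$, so that $M(\omega\mu)=\omega^cM(\mu)$. An *invariant* is a monomial of charge zero. We set
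$$I_D(\mu,\nu)=\max\{|M(\mu)-M(\nu)|:M\text{ an invariant of degree}\le D\}.$$
A family of invariants *separates* if any two elements of $\mathcal U_k^1$ on which it agrees are rotations of each other. Elementary symmetric polynomials are denoted by $e_\ell$, with $e_0=1$. The Hellinger distance is denoted by $H$. Implicit constants may depend on $k$.

## 2 The Method of Invariant Moments

### 2.1 Identifiability from Invariants

**Proposition 4.** *For $k\ge7$, the invariants of degree at most $2L_k$ separate.*

When $t=\Delta^{-2\sigma}$, moments of degree below $\sigma$ can be measured accurately in each image. We therefore put $\kappa(d)=(d-\sigma)_+$ and define the *cost* of $\prod_i m_{a_i,b_i}$ as $\sum_i\kappa(d_i)$. Let
$$\Phi(\sigma)=\max\Big\{\kappa(k),\ 2\kappa(k^\circ),\ \max_{p,q\ge2,\ p+q\le k}\frac{q\kappa(p)+p\kappa(q)}{\gcd(p,q)}\Big\}.$$
Then $\Lambda_d\asymp\Delta^{-2\kappa(d)}$ and $\mathcal N_k\asymp\Delta^{-2\Phi(\sigma)}$. From now on, $D_k\ge2k^2$ is a sufficiently large integer depending only on $k$.

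**Proposition 5.** *For $k\ge k_0$ and every $\sigma\ge0$, the invariants of degree at most $D_k$ and cost at most $\Phi(\sigma)$ separate.*

### 2.2 Comparison Inequalities

**Proposition 6.** *Let $\mu,\nu\in\mathcal U_k^1$.*

1. *If $k\ge k_0$, then $\mathsf d(\mu,\nu)^{2L_k}\lesssim I_{2L_k}(\mu,\nu)$.*
2. *For every $k\ge2$, $\mathsf d(\mu,\nu)^{2k^2}\lesssim I_{2k^2}(\mu,\nu)$.*
3. *In the setting of Theorem 3, $\mathsf d(\mu,\nu)^{gr}\le C(\mu_0)\,I_{D_k}(\mu,\nu)$ whenever $\mathsf d(\mu,\mu_0)$ is sufficiently small.*

The first assertion rests on a dichotomy. If some moment of low degree and nonzero charge is not too small, it fixes the orientation up to a small group. Otherwise the atoms lie close to boundedly many circles. On a circle, half of the elementary symmetric polynomials are determined by the others, and this produces the constraint $p+q\le k$.

### 2.3 Statistical Performance of the Estimator

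HMLM (Section 2.3) construct polynomials whose integrals against $K*\mu'$ are the moments of $\mu'$. Let $\psi=(\psi_{a,b})_{1\le a+b\le D_k}$ be the vector of those that give the $m_{a,b}(\mu')$.

Given an invariant $M$, replace each factor by the corresponding central moment. This yields a polynomial $F_M$ in the raw moments, whose value at $\omega\mu+b$ is $M(\mu)$ for every pose. Define
$$\widehat M=\frac1n\sum_{i=1}^nF_M(\partial_x)\prod_{Y\in X_i}\Big(1+\frac{x\cdot\psi(Y)}t\Big)\bigg|_{x=0}.$$
This is the usual unbiased estimator built from tuples of distinct photons. For a family $\mathcal M$ of invariants of degree at most $D_k$, choose measurably
$$\hat\mu\in\operatorname*{argmin}_{\nu\in\mathcal U_k^\Delta}\ \max_{M\in\mathcal M}\Delta^{-\deg M}|M(\nu)-\widehat M|.$$

**Proposition 7.** *For all $\Delta\le1$, $t\ge1$, $\mu\in\mathcal U_k^\Delta$ and all poses,*
$$\mathbb E\max_{M\in\mathcal M}\Delta^{-\deg M}|M(\hat\mu)-M(\mu)|\lesssim n^{-1/2}\max_{M\in\mathcal M}\prod_i\Lambda_{d_i}^{1/2},$$
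*where the $d_i$ are the degrees of the factors of $M$.*

## 3 Minimax Lower Bounds

All our hypotheses come from one construction. A *rotor of order $p$ driven by $w\in\mathbb T$* consists of the $p$ atoms
$$\alpha+\Delta(\beta\xi+\gamma\bar\xi),\qquad \xi^p=w,$$
where $|\alpha|\le1$ and $|\beta|+|\gamma|\le2$.

**Lemma 8.** *Let $\Delta\le1/2$ and $J\in\{1,2\}$. For $w\in\mathbb T^J$, let $\mu_w$ be uniform on $k$ atoms, made up of fixed atoms in the unit disc and rotors of order $p_i$ driven by $w_i$. Assume $t\Delta^{2p_i}\le1$ for each $i$. Fix $j\in\mathbb Z^J\setminus\{0\}$. Let $P,P'$ be the averages of $\mathrm{PPP}(tK*\mu_w)$ over two cosets of the group $\{w:\prod_i w_i^{j_i}=1\}$. Then*
$$H^2(P,P')\lesssim\prod_i\Lambda_{p_i}^{-|j_i|}.$$

Let $P_\mu$ be the law of one image of $\mu$ under a uniformly random rotation and no shift.

**Proposition 9.**

1. *For $k\ge7$, $\Delta\le1/2$ and $t\ge1$, there are $\mu,\nu\in\mathcal U_k^\Delta$ with $\mathsf d(\mu,\nu)\gtrsim\Delta$ and $H^2(P_\mu,P_\nu)\lesssim1/\mathcal N_k(\Delta,t)$.*
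2. *In the setting of Theorem 3, for all small $\Delta$ there are $\mu,\nu\in\mathcal U_k^1$ within $2\Delta$ of $\mu_0$ such that $\mathsf d(\mu,\nu)\gtrsim\Delta$ and $H^2(P_\mu,P_\nu)\lesssim\Delta^{2gr}$. Here the constants may depend on $\mu_0$ and $t$.*

## 4 Outlook and Discussion

**Moderate $k$.** For $7\le k<k_0$, we have determined the resolution at fixed exposure and the local rates. We have not determined the exact global rate or the dependence on $t$. The lower bounds hold throughout this range.

**Risk at growing exposure.** Theorem 2 concerns fixed relative precision. It would be interesting to know whether the same formula determines $\mathcal R_{n,t}(\mathcal U_k^1)$ uniformly in $n$ and $t$.

**Three dimensions and computation.** Our arguments use the commutativity of planar rotations, and our estimator solves a nonconvex problem. We leave both restrictions to future work.

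## Appendix A. Proofs for Section 1

**Lower bounds.** The supremum over poses dominates the average over independent uniform rotations. By Le Cam's method (Tsybakov, 2009, Chapter 2), the risk over any class containing $\mu,\nu$ is $\gtrsim\mathsf d(\mu,\nu)$ once $nH^2(P_\mu,P_\nu)$ is below a small absolute constant.

Proposition 9(1) therefore gives Theorem 2(1). For fixed $t$ we have $\mathcal N_k\asymp\Delta^{-4L_k}$. This gives the lower bound in Theorem 2(3) and, with $\Delta=cn^{-1/(4L_k)}$, the one in Theorem 1. For Theorem 3, use Proposition 9(2) with $\Delta=cn^{-1/(2gr)}$.

**Upper bounds in Theorems 1 and 3.** Take $\Delta=1$ and let $\mathcal M$ contain all invariants of degree at most $D_k$. Proposition 7 gives $\mathbb E I_{D_k}(\hat\mu,\mu)\lesssim n^{-1/2}$. Now apply Proposition 6 and Jensen's inequality.

**Upper bounds in Theorem 2.** Let $\mathcal M$ be the family in Proposition 5. By compactness, there is $c>0$ such that $\max_{\mathcal M}|M(\mu)-M(\nu)|\ge c$ for all $\mu,\nu\in\mathcal U_k^1$ with $\mathsf d(\mu,\nu)\ge\eta/2$. Only finitely many families occur as $\sigma$ varies, so $c$ depends only on $k,\eta$. Rescaling and Proposition 7 yield
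$$\mathbb E\,\mathsf d(\hat\mu,\mu)/\Delta\le\eta/2+C(k,\eta)\sqrt{\mathcal N_k/n}.$$
This proves (2). The family in Proposition 4 gives (3) in the same way. ∎

## Appendix B. Proofs for Section 2

We use two comparison bounds from HMLM (Section 2.2), the first of which goes back to Ostrowski. They concern uniform $k$-atomic measures on the unit disc, not necessarily centered.

- **(F1)** $W_1(\mu,\nu)^k\lesssim\max_{j\le k}|m_j(\mu)-m_j(\nu)|$.
- **(F2)** If the atoms of $\mu_0$ have multiplicity at most $r$, then for $\mu$ near $\mu_0$ the exponent $k$ may be replaced by $r$, with a constant depending on $\mu_0$.

HMLM state (F2) with $\nu$ also near $\mu_0$. The remaining $\nu$ are covered by (F1). By Newton's identities, the $m_j$ may be replaced by the $e_j$ in both bounds.

For $k'$ points on a circle of radius $\varrho$ about the origin, $\bar z=\varrho^2/z$ gives
$$e_{k'-\ell}=\varrho^{-2\ell}\,e_{k'}\,\overline{e_\ell}.\tag{1}$$
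Let $p$ be the largest index in $[0,k'/2]$ with $e_p\ne0$, and let $q=k'-p$. By (1), $e_\ell=0$ for $p<\ell<q$. Moreover, $e_p$ and $e_q$ determine $e_{k'}$. Hence $e_1,\dots,e_q$ determine the configuration among all $k'$-point configurations on that circle.

### B.1 Three lemmas

The first lemma uses the pairwise invariants familiar for cyclic groups (Cahill, Contreras and Contreras-Hip, 2020). The second is a quantitative form of normalization by a nonvanishing complex moment (Flusser, 2000).

**Lemma 10.** *Let $c_1,\dots,c_N$ be positive integers, $h_{ij}=\gcd(c_i,c_j)$ and $\theta_i\in\mathbb T$. Suppose that $|\theta_i^{c_j/h_{ij}}\bar\theta_j^{\,c_i/h_{ij}}-1|\le\epsilon$ for all $i,j$. Then some $\omega\in\mathbb T$ satisfies $\max_i|\theta_i-\omega^{c_i}|\le C\epsilon$, where $C$ depends only on the $c_i$.*

*Proof.* If $\epsilon=0$, the cosets $\{\omega:\omega^{c_i}=\theta_i\}$ of the groups $C_{c_i}$ intersect pairwise. The Chinese remainder theorem for general moduli gives a common point. Thus the homomorphism $\theta\mapsto(\theta_i^{c_j/h_{ij}}\bar\theta_j^{\,c_i/h_{ij}})_{i,j}$ has kernel $\{(\omega^{c_i})_i:\omega\in\mathbb T\}$. It induces a smooth embedding of the compact quotient group, and such an embedding is bi-Lipschitz. ∎

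Let $u$ be a monomial of charge $c\ge1$, and let $v_1,\dots,v_N$ be moments with charges $|c_i|\le k$. Call a nonempty multiset $J$ of indices *minimal* if $\sum_Jc_i\equiv0\pmod c$ and no proper nonempty sub-multiset has this property. By the pigeonhole principle, $|J|\le c$. Let $F_J$ be the invariant obtained by multiplying $\prod_Jv_i$ by a power of $u$ or of $\bar u$. That power is at most $k$.

**Lemma 11.** *Let $\mu,\nu\in\mathcal U_k^1$ with $|u(\mu)|\ge\tau>0$. Suppose that $|u|^2$ and all the $F_J$ differ by at most $\epsilon$ between $\mu$ and $\nu$. Then some $\omega\in\mathbb T$ satisfies $u(\omega\mu)\overline{u(\nu)}\ge0$ and*
$$\max_i|v_i(\omega\mu)-v_i(\nu)|^c\le C(k,c,N)\,\epsilon\,\tau^{-k-1}.$$

*Proof.* Rotate $\mu$ so that $u(\mu)\overline{u(\nu)}\ge0$. Then $|u(\mu)-u(\nu)|\le\epsilon/\tau$. Dividing out the power of $u$ shows that each $\prod_Jv_i$ differs by $O(\epsilon')$, where $\epsilon'=\epsilon\tau^{-k-1}$. The same holds for every product of at most $c$ of the $v_i$ whose charge is divisible by $c$, since it factors into minimal ones.

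For $|\lambda|\le1$, the coefficients of $\prod_{\zeta\in C_c}(X-\lambda\cdot v(\zeta\mu))$ are bounded combinations of such products. Compare this polynomial with its analogue for $\nu$ at $X=\lambda\cdot v(\nu)$, where the latter vanishes. This gives
$$\prod_{\zeta\in C_c}|\lambda\cdot(v(\nu)-v(\zeta\mu))|\lesssim\epsilon'.$$
By compactness, the supremum of a product of $c$ linear forms over the unit ball is at least a constant times the product of their norms. Hence some $\zeta$ gives the claim. ∎

Take $u=m_{a,b}$ with $b<a\le k$, and $v=(m_1,\dots,m_k)$. All invariants involved have degree at most $2ak$, so (F1) gives
$$\mathsf d(\mu,\nu)^{(a-b)k}\lesssim I_{2ak}(\mu,\nu)\,|m_{a,b}(\mu)|^{-k-1}.\tag{2}$$

**Lemma 12.** *Suppose that $\mu\in\mathcal U_k^1$ has $S\ge2$ atoms of modulus at least $\varrho>0$ whose squared moduli are pairwise $\tau$-separated. Let $N=\lfloor k/S\rfloor$. Then $|m_{a,b}(\mu)|\gtrsim\tau^{2S-2}\varrho^{2N}$ for some $b<a\le N+2S$.*

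*Proof.* Since $S(N+1)>k$, some $f=\sum_{\ell=0}^N\phi_\ell(|z|^2)z^\ell$ with $\deg\phi_\ell<S$ and largest coefficient 1 vanishes at all atoms. In the expansion of $0=\int|f|^2d\mu$, the diagonal terms sum to $\sum_\ell\int|\phi_\ell(|z|^2)|^2|z|^{2\ell}d\mu$. By Lagrange interpolation, this is $\gtrsim\tau^{2S-2}\varrho^{2N}$. The remaining terms are bounded combinations of the stated moments and their conjugates. ∎

### B.2 Proof of Proposition 4

For $k\ge7$, the formula for $L_k$ gives
$$2L_k\ge\max\big\{4k-4,\ (k+3)^2/4-2,\ 2\lfloor(k-1)^2/4\rfloor\big\}.$$
Suppose that $I_{2L_k}(\mu,\nu)=0$.

**Step 1. Radii.** The invariants $m_{b,b}$, $b\le k$, determine the moduli of the atoms. So both measures have $k_j$ atoms on the $j$-th of $s$ circles of radii $\varrho_j>0$, and the rest at the origin. We may assume $s\ge1$. Let $k_*=\max_jk_j\le k-s+1$, and let $\pi_{j,\ell}$ be the $\ell$-th power sum on circle $j$. Then
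$$k\,m_{\ell+b,b}=\sum_j\varrho_j^{2b}\pi_{j,\ell}.\tag{3}$$

**Step 2. One phase for each charge.** We claim that for $1\le\ell\le k_*$ there is $\theta_\ell\in\mathbb T$ with $\pi_{j,\ell}(\nu)=\theta_\ell\pi_{j,\ell}(\mu)$ for all $j$. By the Vandermonde system (3), this follows from the invariants $m_{\ell+b,b}\overline{m_{\ell+b',b'}}$ with $b,b'<s$. Their degree is at most $2k+2s-2$, hence at most $4k-4$ if $s<k$.

If $s=k$, then $\ell=1$ and only $|m_{k,k-1}|^2$ has larger degree. It is not needed if $m_{1+b,b}(\mu)\ne0$ for some $b\le k-2$. Otherwise the vectors $(\pi_{j,1})_j$ of $\mu$ and $\nu$ lie in the same one-dimensional kernel and have the same norm. The claim follows in this case too.

**Step 3. Aligning selected phases.** Let $p_j,q_j$ be the indices defined after (1), for the atoms of $\mu$ on circle $j$. Call $\ell\ge1$ *essential* for that circle if $\ell\le p_j$ or $\ell=q_j$. Two distinct essential indices have sum at most $k_j$.

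Let $A_\ell=\{j:\pi_{j,\ell}(\mu)\ne0\}$. If $A_\ell\ne\emptyset$, let $u_\ell=m_{\ell+b_\ell,b_\ell}$ be the first moment of charge $\ell$ that is nonzero at $\mu$. By (3), $b_\ell<|A_\ell|$. Call $\ell$ a *marker* if $A_\ell\ne\emptyset$ and $\ell$ is essential for every $j\in A_\ell$. For distinct markers $\ell,\ell'$, counting atoms gives
$$(b_\ell+1)\ell+(b_{\ell'}+1)\ell'\le|A_\ell|\ell+|A_{\ell'}|\ell'\le k.\tag{4}$$

With $h=\gcd(\ell,\ell')$, consider the invariant
$$u_\ell^{\ell'/h}\,\bar u_{\ell'}^{\,\ell/h}.\tag{5}$$
If $b_\ell=b_{\ell'}=0$, its degree is $2\operatorname{lcm}(\ell,\ell')\le2L_k$. Otherwise its degree is at most $2aa'$, where $a=\ell+b_\ell$ and $a'=\ell'+b_{\ell'}$. It is then at most $2L_k$ provided that $a+a'\le k-1$.

This last inequality follows from (4) unless, say, $\ell=1$, $b_1\ge1$ and $b_{\ell'}=0$. In that case no circle carries a single atom, since such a circle would prevent $\ell'$ from being a marker. If $A_1\not\subset A_{\ell'}$, the second inequality in (4) is therefore strict. If $A_1\subset A_{\ell'}$, the first is strict. Either way $a+a'\le k-1$.

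Thus all the invariants (5) agree. By Lemma 10, we may rotate $\mu$ so that $\theta_\ell=1$ for every marker.

**Step 4. The remaining phases.** We show by induction on $\ell\le k_*$ that all $\pi_{j,\ell}$ agree. This is clear if $A_\ell=\emptyset$ or $\ell$ is a marker. Otherwise $\ell$ is inessential for some $j\in A_\ell$, and there are three cases.

- If $\ell>q_j$, the two configurations on circle $j$ already coincide. Hence $\theta_\ell=1$.
- If $k_j/2<\ell<q_j$, then (1) and the induction hypothesis give $e_\ell=0$ for both configurations on circle $j$. Hence $\theta_\ell=1$.
- If $p_j<\ell\le k_j/2$, then $e_\ell=0\ne\pi_{j,\ell}$ for $\mu$. By Newton's identities, $\ell=\sum_i\ell_i$ with $\ell_i<\ell$ and $j\in A_{\ell_i}$. The invariant $u_\ell\prod_i\bar u_{\ell_i}$ has degree at most $2\ell+2(\ell+1)(s-1)$, which is at most $k_j+(k_j+2)(k-k_j)\le(k+3)^2/4-2$. Hence $\theta_\ell=\prod_i\theta_{\ell_i}=1$.

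The power sums of orders up to $k_*$ determine the atoms on every circle, so $\mu=\nu$. ∎

### B.3 Proof of Proposition 5

Let $\mu,\nu$ agree on the stated invariants, and put $d=\min\{\lfloor\sigma\rfloor,k\}$.

**Case 1: $d<0.9k$.** Let $\Psi$ be the maximum of $x'\kappa(x)+x\kappa(x')$ over real $x,x'\ge0$ with $x+x'=k$. For large $k$, $\Psi\ge(k-\sigma)^2/4\ge k^2/500$.

Every such pair $(x,x')$ is within $o(k)$ of an admissible coprime pair: take $p$ prime and $q\in\{k-p,k-p-1\}$. Hence $\Phi\ge(1-o(1))\Psi$ uniformly in $\sigma$, and in particular $\Phi\ge k^2/600$.

Cost never exceeds degree. So if $m_{a,b}(\mu)\ne0$ for some $b<a\le k/1200$, then (2) finishes the proof. Otherwise, Lemma 12 shows that $\mu$ occupies $s<2400$ circles. We repeat the proof of Proposition 4. Its Steps 1, 2 and 4 now use invariants of degree $O(k)$, so only (5) needs checking.

Every marker has $b_\ell<2400$ and therefore $\ell\ge k/2000$. If $b_\ell=b_{\ell'}=0$, the cost of (5) is one of the terms defining $\Phi$. Otherwise (4) gives $\ell+\ell'\le(1-\frac1{2000})k$. The cost is then at most
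$$\ell'\kappa(\ell)+\ell\kappa(\ell')+4800k\le\big(1-\tfrac1{2000}\big)\Psi+4800k\le\Phi.$$

**Case 2: $d\ge0.9k$.** Let $G$ be the group of rotations fixing all moments of $\mu$ of degree at most $d$. Either $G=\mathbb T$, or $G=C_g$, where $g$ is the gcd of the charges of those moments that are nonzero at $\mu$. In the latter case, a product of these moments gives a monomial $u$ of charge $g$ and cost zero with $u(\mu)\ne0$. It can be chosen from a finite list depending only on $k$. Rotate so that $u(\mu)=u(\nu)$.

In either case, $\mu$ and $\nu$ now share all moments of degree at most $d$. Indeed, a moment vanishing at $\mu$ is controlled by its squared modulus. Any other has charge zero or becomes invariant after multiplication by a power of $u$ or $\bar u$.

If $G=C_1$ or $C_2$, apply Lemma 11 with $v=(m_1,\dots,m_k)$. Minimal multisets are singletons or pairs of odd indices, so the costs are at most $\max\{\kappa(k),2\kappa(k^\circ)\}$. This finishes the proof for these groups. Assume from now on that $G$ contains some $\zeta\ne\pm1$, and that $\mu\ne\nu$.

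*The difference lies on a conic.* We use the following result (Stapleton and Ullery, 2020, Theorem 1.9). Suppose that a set of at most $\frac52d+1$ points has the property that every polynomial of degree at most $d$ vanishing at all but one of them also vanishes at the last. Then the set lies on a curve of degree at most two.

The support of $\mu-\nu$ has this property, so it lies on a real conic $Q$. After common atoms are cancelled, (F1) shows that each measure has more than $d$ atoms left. Thus $Q$ carries more than $d$ atoms of each.

A positive measure with $j$ atoms is determined among positive measures by its moments of degree at most $2j$. In particular, $\mu$ has more than $d/2$ distinct atoms. Multiplying by the square of a defining polynomial, we also obtain the following.

> $(*)$ If a curve of degree at most two carries more than $d$ atoms of $\mu$ or of $\nu$, then every positive measure with the same moments up to degree $d$ coincides with that measure off the curve.

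*The conic is a circle about the origin.* By $(*)$, each of $Q,\zeta Q,\zeta^2Q$ carries more than $d$ atoms of $\mu$. Their intersection thus contains more than $0.15k>8$ distinct points. If $Q$ is irreducible, Bézout's theorem gives $Q=\zeta Q$, so $Q$ is a circle about the origin.

If $Q$ is reducible, the three curves share a line $l$, and $Q$ contains $l,\zeta^{-1}l,\zeta^{-2}l$. This forces $\zeta^2=-1$ and makes $Q$ a pair of perpendicular axes through the origin. The projections of the cancelled measures onto one of these axes differ, yet they share $d$ moments. By (F1), $\mu$ or $\nu$ has more than $d$ nonzero atoms on that axis. By $(*)$, it also has more than $d$ atoms on the other axis. This is impossible.

*Conclusion.* So $Q$ is a circle about the origin carrying $k'>d$ atoms of each measure. Off $Q$, the measures coincide and are $G$-invariant, by $(*)$. On $Q$, the configurations of $\nu$ and of every $\omega\mu$ with $\omega\in G$ share $e_1,\dots,e_d$. They therefore share the indices $p,q$ defined after (1), and all $e_\ell$ with $\ell<q$. It suffices to find $\omega\in G$ with $m_q(\omega\mu)=m_q(\nu)$.

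If $G=\mathbb T$, then $p=0$. Both configurations on $Q$ are regular polygons and the other atoms lie at the origin, so we are done.

If $G=C_g$, then $g\mid p$, and we claim that $q+g\le k$. This is clear for $p>0$. If $p=0$, the polygon on $Q$ contributes nothing to moments of nonzero charge and degree at most $d$. So there are nonzero atoms off $Q$, and hence at least $g$ of them.

With $h=\gcd(g,q)$, the invariant $m_q^{g/h}\bar u^{q/h}$ therefore has cost $g\kappa(q)/h\le\Phi$. It gives $m_q(\mu)^{g/h}=m_q(\nu)^{g/h}$. As $\omega$ ranges over $C_g$, $\omega^q$ ranges over $C_{g/h}$, so the required rotation exists. ∎

### B.4 Proof of Proposition 6

Dilation by $\lambda\ge1$ multiplies $\mathsf d^D$ by $\lambda^D$, and $I_D$ by at most $\lambda^D$. For assertions 1 and 2 we may thus assume that the largest modulus of an atom of $\mu$ or $\nu$ is 1.

**Assertion 2.** By (F1), applied against $\delta_0$, one of the measures has $|m_a|\gtrsim1$ for some $1\le a\le k$. Apply (2).

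**Assertion 3.** By (F1), $g=\gcd\{j\le k:m_j(\mu_0)\ne0\}$. Hence some monomial $u$ of charge $g$, from a finite list depending only on $k$, is nonzero at $\mu_0$. Apply Lemma 11 with $v=(m_1,\dots,m_k)$, followed by (F2).

For assertion 1, let $k$ be large and $D=2L_k\ge k^2/2-8$. One family of signals requires separate treatment.

**Lemma 13.** *Let $0.4k<p<0.6k$ and $q=k-p$. Let $\mu_*$ have $p$ atoms at the points of $C_p$ and $q$ atoms at the origin. There is $c_0>0$ such that $\mathsf d(\mu,\nu)^{pq}\lesssim I_D(\mu,\nu)$ whenever $\mu,\nu\in\mathcal U_k^1$ are within $\mathsf d$-distance $c_0$ of $\mu_*$.*

*Proof.* Apply Lemma 11 with $u=m_p$ and with $v$ consisting of $m_{q,0}$, $m_{0,q}$, $m_{k,q}$ and all $m_{a,b}$ with $a,b<q$. The degree of $F_J$ is $2\max\{\sum_Ja_i,\sum_Jb_i\}$. We check that it is at most $D$.

- If $J$ contains $m_{k,q}$, it is a singleton and the degree is $2k$.
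- Otherwise, if $|J|<p$ or if $J$ contains neither $m_{q,0}$ nor $m_{0,q}$, the degree is at most $2pq-2\min(p,q)\le D$.
- In the remaining case $|J|=p$. A minimal zero-sum sequence of length $p$ in $\mathbb Z/p$ repeats a single generator, so $\gcd(p,q)=1$. The degree is at most $2pq\le D$.

After rotation, both measures are therefore $O(c_0)$-close to $\mu_*$ in $W_1$, and their vectors $v$ differ by $O(I_D^{1/p})$.

Write the outer atoms as $\zeta^je^{\alpha_j+i\beta_j}$, with $\zeta=e^{2\pi i/p}$ and $\alpha_j,\beta_j$ real. Let $y_{a,b}=\sum z^a\bar z^b$ over the inner atoms, for $1\le a+b\le q$. These sums generate the symmetric polynomials in $q$ planar points (Weyl, 1939, Chapter II). By homogeneity, inner sums of higher degree are polynomials in $y$ with no constant or linear term. Thus $v$ is a smooth function of $(\alpha,\beta,y)$.

With $\ell=a-b$, the differential of $km_{a,b}$ at the origin is
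$$y_{a,b}\mathbf 1_{\{a+b\le q\}}+(a+b)\hat\alpha(\ell)+i\ell\hat\beta(\ell),\qquad\text{where }\hat\alpha(\ell)=\sum_j\alpha_j\zeta^{j\ell}.$$
Suppose all these differentials vanish. For $0\le\ell\le p/2$, both choices $a=q-1$ and $a=q-2$ have $a+b>q$. They give $\hat\alpha(\ell)=0$, and $\hat\beta(\ell)=0$ if $\ell\ne0$. The moment $m_{k,q}$ then gives $\hat\beta(0)=0$. Hence $\alpha=\beta=0$, and so $y=0$.

The map is therefore an immersion and is bi-Lipschitz near the origin. So $(\alpha,\beta,y)$ differs by $O(I_D^{1/p})$ between the two measures. Applying (F1) to the inner atoms finishes the proof. ∎

**Assertion 1.** It suffices to show that $I_D(\mu,\nu)\le\delta^D$ implies $\mathsf d(\mu,\nu)\lesssim\delta$ for all sufficiently small $\delta>0$. Below, $O(1)$ and $O(k)$ in degrees and exponents have absolute constants. Other constants may depend on $k$. The *height* of a linear combination of monomials is the sum of the moduli of its coefficients.

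**Step 1. Low moments of nonzero charge are small.** Suppose that either measure has $|m_{a,b}|\ge\delta^{2k/5}$ for some $b<a\le k/12$. Then (2) gives $\mathsf d\lesssim\delta$, because $D-\frac25k(k+1)\ge k^2/12$. We may therefore assume that, for both measures,
$$|m_{a,b}|\le\delta^{2k/5}\qquad(b<a\le k/12).\tag{6}$$

**Step 2. Rings.** Apply (F1) to the squared moduli. We can label the atoms $z_i$ of $\mu$ and $z_i'$ of $\nu$ so that $\big||z_i|^2-|z_i'|^2\big|\lesssim\delta^{D/k}$.

Let $\tau=\delta^{k/200}$, and let $X$ be a maximal $\tau$-separated subset of $\{|z_i|^2:|z_i|\ge\delta^2\}$. If $|X|\ge20$, Lemma 12 gives a moment of size $\gtrsim\tau^{38}\delta^{k/5}=\delta^{0.39k}$, contradicting (6). So $X$ has at most 18 gaps between consecutive points. Choose $\gamma=\delta^{40\iota}$, with $1\le\iota\le19$, such that no gap lies in $(\gamma\delta^{40},\gamma]$. Cut $X$ into blocks $X_j$ at the gaps exceeding $\gamma$, and pick $x_j\in X_j$.

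Ring $j$ consists of the $k_j$ indices $i$ for which $|z_i|\ge\delta^2$ and $|z_i|^2$ is within $\tau$ of $X_j$. On this ring, the squared moduli for both measures are $x_j+O(\gamma\delta^{40})$. Call the ring *visible* if $x_j\ge\delta^2$. Atoms outside the visible rings have modulus $O(\delta)$ in both measures.

For a visible ring, let $\pi_{j,\ell}$ and $e_{j,\ell}$ be the power sums and elementary symmetric polynomials of the directions $z_i/|z_i|$ for $\mu$, and of $z_i'/|z_i'|$ for $\nu$.

**Step 3. Isolating a visible ring.** Put $A=760\cdot7200$, so that $\gamma^{-7200}\le\delta^{-A}$. Define
$$\phi_j(x)=\Big(\frac x{x_j}\Big)^A\prod_{x'\in X\setminus X_j}\Big(\frac{x-x'}{x_j-x'}\Big)^{400},\qquad P_{j,\ell}(\cdot)=k\,x_j^{-\ell/2}\int\phi_j(|z|^2)z^\ell\,d(\cdot).$$
At the squared moduli of either measure, $\phi_j$ equals

- $1+O(\delta^{40})$ on ring $j$;
- $O(\delta^{2k-3A})$ on the other rings;
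- $O(\delta^A)$ at the indices with $|z_i|<\delta^2$, where also $|z_i|^2,|z_i'|^2\le x_j$.

Hence $P_{j,\ell}=\pi_{j,\ell}+O(\delta^{40})$ at both measures, for $1\le\ell\le k$. The functional $P_{j,\ell}$ has charge $\ell$, degree $\ell+O(1)$ and height $\lesssim\delta^{-\ell-O(1)}$. With $N=\lfloor k/20\rfloor$, (6) now gives
$$\pi_{j,\ell}=O(\delta^{40})\quad\text{and}\quad e_{j,\ell}=O(\delta^{40})\qquad(1\le\ell\le N).\tag{7}$$

Consider $k_j$ points $\xi_i\in\mathbb T$ whose first $N$ power sums vanish. Summing $|\sum_{\ell=0}^N(\xi_i/\xi)^\ell|^2$ over $i$ shows that a point $\xi$ of multiplicity $r'$ satisfies $r'(N+1)\le k_j$. Thus $k_j>k/20$ and $r'<20$. By (7), compactness and (F2), we obtain the following for small $\delta$.

> $(**)$ Every visible ring has more than $k/20$ atoms. If all its $e_{j,\ell}$ change by at most $\epsilon$, its directions move by $O(\epsilon^{1/20})$ in $W_1$.

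In Newton's formula for $e_{j,\ell}$, delete the terms containing a power sum of order at most $N$. Replace the other power sums by the corresponding $P_{j,\cdot}$. Each remaining term has fewer than 20 factors. The result $E_{j,\ell}$ has charge $\ell$, degree at most $\ell+O(1)$ and height $\lesssim\delta^{-\ell-O(1)}$. It equals $e_{j,\ell}+O(\delta^{40})$ at both measures. Comparing $|E_{j,\ell}|^2$ gives
$$|e_{j,\ell}(\mu)|-|e_{j,\ell}(\nu)|=O(\delta^{40}).\tag{8}$$

**Step 4. Relative phases.** Call $(j,\ell)$ *active* if $|e_{j,\ell}(\mu)|\ge\delta^{20}$. Let $p_j$ be the largest active index in $[0,k_j/2]$. In this proof, the *markers* are the active pairs with $1\le\ell\le p_j$, together with the pairs $(j,k_j-p_j)$, which are active by (1). Two distinct markers have $\ell+\ell'\le k$, and $\ell+\ell'\le k_j$ if they belong to the same ring $j$.

Let $\theta_{j,\ell}$ be the phase of $e_{j,\ell}(\nu)/e_{j,\ell}(\mu)$. We show that either $\mathsf d\lesssim\delta$ already, or every two distinct markers satisfy
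$$\theta_{j,\ell}^{\ell'/h}\,\bar\theta_{j',\ell'}^{\,\ell/h}=1+O(\delta^{20}),\qquad h=\gcd(\ell,\ell').\tag{9}$$

Let $L=\operatorname{lcm}(\ell,\ell')$ and $F=E_{j,\ell}^{\ell'/h}\,\overline{E_{j',\ell'}}^{\,\ell/h}$. Then $F$ has charge zero, degree at most $2L+O(k)$ and height $\lesssim\delta^{-2L-O(k)}$. Also $|F(\mu)|\gtrsim\delta^{20k}$. If $L\le0.24k^2$, it follows that $F(\nu)/F(\mu)=1+O(\delta^{20})$, which gives (9).

Suppose that $L>0.24k^2$. Then $\ell\ne\ell'$, both lie in $(0.4k,0.6k)$, and $\ell+\ell'>0.97k$. By $(**)$, there are no visible rings besides $j$ and $j'$.

*One ring.* If $j=j'$, then $x_j=1+O(\delta^{40})$. So $km_a=\pi_{j,a}+O(\delta^{40})$ for $N<a\le k$. Build the $E_{j,\cdot}$ from these moments instead. Then $F$ has degree $2L\le D$ and bounded height, and (9) follows as before.

*Two rings.* If $j\ne j'$, then $k_j<\ell+0.03k$. Hence $\ell=k_j-p_j$ with $p_j<0.03k$, and (7) forces $p_j=0$. Likewise $p_{j'}=0$. For both measures, the directions on the two rings are thus within $O(\delta^{20})$ of regular polygons of orders $\ell$ and $\ell'$. The outer radius is $1+O(\delta^{40})$.

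If the inner radius is at most $c_0/2$, Lemma 13 gives $\mathsf d\lesssim\delta$, since $pq\le D$. Otherwise both radii are bounded below. Neither of $\ell,\ell'$ divides the other, so
$$k\,x_j^{-\ell/2}m_\ell=(-1)^{\ell-1}\ell\,e_{j,\ell}+O(\delta^{20}),$$
and similarly for $(j',\ell')$. The invariant $m_\ell^{\ell'/h}\bar m_{\ell'}^{\,\ell/h}$, of degree $2L\le D$, now gives (9).

**Step 5. Conclusion.** By (9) and Lemma 10, we may rotate $\mu$ so that $\theta_{j,\ell}=1+O(\delta^{20})$ for every marker. By (8), all $e_{j,\ell}$ with $\ell\le k_j/2$ then agree up to $O(\delta^{20})$.

By (1), $e_{j,k_j}$ is the product of the phases of $e_{j,p_j}$ and $e_{j,k_j-p_j}$, so it also agrees up to $O(\delta^{20})$. A second use of (1) extends this to every $\ell$. By $(**)$, each visible ring is matched within $O(\delta)$. The remaining atoms have modulus $O(\delta)$, so $\mathsf d(\mu,\nu)\lesssim\delta$. ∎

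### B.5 Proof of Proposition 7

Consider one image. Let $\mu'$ be the posed measure, $m$ its vector of raw moments, and $\Pi(x)=\prod_Y(1+x\cdot\psi(Y)/t)$. The generating functional of the Poisson process gives
$$\mathbb E\Pi(x)=e^{x\cdot m},\qquad \mathbb E\,\Pi(x)\overline{\Pi(x')}=\exp\big(x\cdot m+\overline{x'\cdot m}+t^{-1}x^\top\Gamma\bar x'\big),$$
where $\Gamma=\int\psi\bar\psi^\top(K*\mu')$ is uniformly bounded. The single-image estimator therefore has mean $F_M(m)=M(\mu)$. Expanding the last term of the exponent bounds its second moment by a constant times $\sum_{j\ge0}t^{-j}\|\nabla^jF_M(m)\|^2$.

The $i$-th factor of $F_M$ has modulus at most $\Delta^{d_i}$ at $m$, and its derivatives are bounded. By Leibniz's rule, the second moment is
$$\lesssim\prod_i(\Delta^{2d_i}+t^{-1})=\Delta^{2\deg M}\prod_i\Lambda_{d_i}.$$
Averaging over independent images divides the variance bound by $n$. Finally, the maximum in the proposition is at most $2\max_{\mathcal M}\Delta^{-\deg M}|\widehat M-M(\mu)|$, by the definition of $\hat\mu$. ∎

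## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 8

Let $B(y)$ denote functions of the form $Ce^{C|y|}$, which may change from line to line. We have
$$K(y-\theta)=K(y)\exp\{(\bar y\theta+y\bar\theta-\theta\bar\theta)/2\}.$$
For each rotor, replace $\bar\xi$ by $1/\xi$ in both $\theta$ and $\bar\theta$. After summing over the roots, $\lambda_w=K*\mu_w$ becomes a sum of holomorphic functions of the separate variables $w_i$. Each is bounded by $B(y)K(y)$ on $\Delta^{p_i}\le|w_i|\le\Delta^{-p_i}$, and $\int\lambda_w=1$ throughout.

Let $\lambda_*\ge K/B$ be the average of $\lambda_w$ over $\mathbb T^J$, and let $f_w=\lambda_w/\lambda_*-1$. Put $R_i=\max\{1,\frac12t^{-1/2}\Delta^{-p_i}\}$. Then $R_i^2\asymp\Lambda_{p_i}$ and $R_i\Delta^{p_i}\le\min\{\frac12,t^{-1/2}\}$. Cauchy's estimates give
$$|f_w|\le t^{-1/2}B,\qquad\int f_w\lambda_*=0\qquad(R_i^{-1}\le|w_i|\le R_i).$$

Under $\mathrm{PPP}(t\lambda_*)$, the product $Z_w=\prod_Y(1+f_w(Y))$ is holomorphic in $w$. For $w\in\mathbb T^J$ it is the likelihood ratio of $\mathrm{PPP}(t\lambda_w)$. Terms linear in $f_w$ integrate to zero, so on the region above
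$$\mathbb E|Z_w|^4=\exp\Big(t\int(|1+f_w|^4-1)\lambda_*\Big)\lesssim1.$$
On $\mathbb T^J$ we have $1+f_w\ge1/B$, and the same computation gives $\mathbb EZ_w^{-2}\lesssim1$.

By Cauchy's formula and Minkowski's inequality, the Laurent coefficient of $Z_w$ with index $l\in\mathbb Z^J$ has $L^4$ norm $\lesssim\prod_iR_i^{-|l_i|}$. The coset averages $\bar Z,\bar Z'$ retain only the indices in $\mathbb Zj$, and they share the constant term. Hence $\|\bar Z-\bar Z'\|_4\lesssim\prod_iR_i^{-|j_i|}$. This follows by summing a geometric series when the right side is at most $1/2$, and is trivial otherwise.

The Cauchy–Schwarz and Jensen inequalities now give
$$H^2(P,P')\le\mathbb E\frac{(\bar Z-\bar Z')^2}{\bar Z}\le\|\bar Z-\bar Z'\|_4^2\,\|1/\bar Z\|_2\lesssim\prod_i\Lambda_{p_i}^{-|j_i|}.\qquad∎$$

### C.2 Proof of Proposition 9

A uniform rotation can be generated by first drawing a coset of a given finite subgroup and then a point of that coset. Since $H^2$ is jointly convex, it suffices to bound it conditionally on the coset.

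**Assertion 1.** We construct a pair for each term in $\mathcal N_k$. Each pair is the dilation by $\Delta$ of two fixed noncongruent measures, so $\mathsf d\asymp\Delta$. Unused atoms are placed at the origin. If all the $\Lambda$'s in a term are at most 2, the Hellinger bound is trivial.

*Two polygons.* Let $p\le q$ and $h=\gcd(p,q)$. Take the atoms $\Delta\xi$ with $\xi^p=w_1$, and the atoms $\Delta\xi/2$ with $\xi^q=w_2$. Compare $w=(1,1)$ with $w=(1,e^{i\pi h/p})$. Under a uniform rotation, these become uniform on two distinct cosets of $\{w_1^{q/h}w_2^{-p/h}=1\}$.

If $t\Delta^{2p}\le1$, Lemma 8 gives $H^2\lesssim\Lambda_p^{-q/h}\Lambda_q^{-p/h}$. If $t\Delta^{2q}\le1<t\Delta^{2p}$, condition on the rotation modulo $C_p$. The first polygon is then fixed, and $w_2$ is uniform on a coset of $C_{p/h}$. Lemma 8 gives $H^2\lesssim\Lambda_q^{-p/h}$, which suffices because $\Lambda_p\le2$.

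*Collinear signals.* For $p\in\{k,k^\circ\}$, take the atoms $\Delta\operatorname{Re}\xi$ with $\xi^p=w$. As in the lower bound of HMLM, changing $w$ alters only the constant term of the polynomial with these roots. Compare $w=1$ with $w=i$. Only the first has an atom of modulus $\Delta$, so they are not congruent.

For $p=k$, conditioning on the rotation gives $H^2\lesssim\Lambda_k^{-1}$. For $p=k^\circ$, a half-turn sends $w$ to $-w$. Conditioning on the rotation modulo $C_2$ gives $H^2\lesssim\Lambda_{k^\circ}^{-2}$.

**Assertion 2.** Let $z_0\in\mathbb C^k$ list the atoms of $\mu_0$. We use measures $\mu_w$ with atoms $z_0+\Delta w\beta$, which are rotors of order one. If $gr=1$, take $\beta=z_0$ and compare $w=1$ with $w=-1$, conditioning on the rotation.

If $gr\ge2$, let $\alpha$ be an atom of multiplicity $r$, nonzero if $g\ge2$. Put $\zeta=e^{2\pi i/g}$ and $\varpi=e^{2\pi i/(gr)}$. List the atoms in the orbit of $\alpha$ as $\zeta^l\alpha$, $l\in\mathbb Z/gr$. Give $\beta$ the entry $(\zeta\varpi)^l$ at the $l$-th of these atoms and zero elsewhere, and then subtract its mean. That mean is zero unless $(g,r)=(2,1)$.

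Shifting $l$ by one shows that $\mu_w=\zeta\mu_{\varpi w}$. Hence $P_{\mu_w}$ is unchanged when $w$ is averaged over its coset of $C_{gr}$. With $w'=e^{i\pi/(gr)}$, Lemma 8 gives $H^2(P_{\mu_1},P_{\mu_{w'}})\lesssim\Delta^{2gr}$.

It remains to show that $\mathsf d(\mu_1,\mu_{w'})\gtrsim\Delta$. Otherwise, along some sequence $\Delta\to0$, there are a fixed permutation matrix $T$ and rotations $\omega_\Delta\to\omega_0$ with
$$\omega_\Delta T(z_0+\Delta\beta)-(z_0+\Delta w'\beta)=o(\Delta).$$
The unitary map $\omega_0T$ then fixes $z_0$, so $\omega_0\in C_g$. Moreover, $\langle\beta,z_0\rangle=\bar\alpha\sum_l\varpi^l=0$. Projecting onto the complex orthogonal complement of $z_0$ gives $\omega_0T\beta=w'\beta$.

The $gr$-th powers of the entries of $\beta$ are nonnegative and not all zero. In the case $(g,r)=(2,1)$, this holds because $\beta$ is real and $k\ge3$. The same is true of $\omega_0T\beta$, whereas these powers are nonpositive for $w'\beta$. This is a contradiction. ∎
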